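# On the Limits of Exact Empirical Calibration in the Agnostic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be guaranteed about a classifier that is exactly calibrated on its training data, when nothing is assumed about the distribution. Gao, Parameswaran and Peng proposed learning under this constraint and showed that it controls calibration over intervals of outputs. We determine how far their guarantee can be strengthened. If the thresholded classifiers have VC-dimension $d$, the worst-case expected calibration error is $\Theta((d^3/n)^{1/6})$, and the worst-case regret of the Bayes decision rule is $\Theta((d^3/n)^{1/5})$. For monotone recalibration of a fixed score, the worst-case expected calibration error is $n^{-2/9}$ up to logarithmic factors. The upper bound holds for every monotone binning, however it is chosen from the data. The matching example is a random walk whose graph contains a convex chain with about $n^{5/9}$ vertices.

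## 1 Introduction

Histogram binning, decision trees and isotonic regression all divide the feature space into regions and report the observed label frequency in each region. Their outputs are therefore perfectly calibrated on the training data. A basic question is how much of this property carries over to the population.

Gao, Parameswaran and Peng (2017), henceforth GPP, studied this question through the measure
$$c(f)=\sup_{p_1<p_2}\big|\mathbb E[(Y-f(X))\mathbf 1_{p_1<f(X)\le p_2}]\big|$$
and its empirical version $c_{emp}(f,D)$. They proved uniform convergence between the two (their Theorem 2) and made two proposals. The first is to minimize a loss subject to $c_{emp}=0$. The second is to recalibrate a score by choosing a link function that minimizes $c_{emp}$. Their motivation is that, for a calibrated classifier, no use of the output beats the Bayes decision rule (their Claim 1).

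However, that claim needs $c(f)=0$, while uniform convergence only makes $c(f)$ small. Errors of opposite signs cancel inside an interval, so a classifier with tiny $c(f)$ can be badly wrong at each of its output values. In this paper we show that the equality $c_{emp}=0$ does rule this out, and we find the rates at which it does so.

**Summary of Notation**

- $\mathcal P$ is a distribution on $\mathcal X\times\{0,1\}$, and $D$ consists of $n\ge2$ i.i.d. samples. We call a sample point a *zero* or a *one* according to its label.
- $\mathcal F$ is a class of fuzzy classifiers $f:\mathcal X\to[0,1]$, satisfying the usual measurability conditions. We write $\mathcal H=\{\mathbf 1_{p_1<f\le p_2}:f\in\mathcal F,\ p_1,p_2\in\mathbb R\}$.
- If $f$ takes the value $v$ at $t_v\ge1$ sample points, $s_v$ is the number of ones among them. We call $f$ *exactly calibrated* on $D$ if $c_{emp}(f,D)=0$, or equivalently if $s_v/t_v=v$ for all such $v$.
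- $C$ and $\kappa$ are positive absolute constants that may change from line to line. "Large $n$" means larger than an absolute constant.

**Two Stronger Interpretations**

The first interpretation asks that each output value be correct on its own.

**Definition 1.** The expected calibration error of $f$ is
$$\mathrm{ECE}(f)=\mathbb E\,\big|\mathbb E[Y\mid f(X)]-f(X)\big|.$$

The second is the quantitative form of GPP's Claim 1.

**Definition 2.** Let $L_p(h)=p\,\mathcal P(h=1,Y=0)+(1-p)\,\mathcal P(h=0,Y=1)$. The decision regret of $f$ is
$$\mathrm{Reg}(f)=\sup_{p\in[0,1]}\ \sup_{g:[0,1]\to\{0,1\}}\big[L_p(\mathbf 1_{f\ge p})-L_p(g\circ f)\big].$$

We determine the following worst-case values over exactly calibrated classifiers.

| Hypothesis class | Quantity | Worst-case rate |
|---|---|---|
| $\mathrm{VC}(\mathcal H)\le d$, with $4\le d\le n^{1/3}$ | ECE | $(d^3/n)^{1/6}$, up to constants |
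| $\mathrm{VC}(\mathcal H)\le d$, with $4\le d\le n^{1/3}$ | Reg | $(d^3/n)^{1/5}$, up to constants |
| Monotone links of a fixed score | ECE | $n^{-2/9}$, up to logarithms |

**Paper Outline**

Section 2 treats general hypothesis classes (Theorems 1 and 2). Section 3 treats recalibration (Theorems 3 and 4). All proofs are collected in the appendix.

**Related Work**

The closest work is Rossellini, Barber, Ren and Soloff (2026). They use the fact that binary isotonic regression takes $O(n^{2/3})$ values (see also Dimitriadis et al., 2023) to bound its ECE by $O_p(n^{-1/6}\sqrt{\log n})$ without distributional assumptions. The idea of deriving an ECE bound by counting fractions is theirs, and our Theorem 1 builds on it. Theorem 2 shows that the exponent $1/6$ is optimal for general classes. Theorem 3 improves it to $2/9$ in their setting, for all exactly calibrated monotone links at once. Theorem 4 shows that this cannot be improved.

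Gupta and Ramdas (2021) analyze bins chosen without the labels. Van der Laan and Alaa (2025) allow adaptive bins when their number is bounded in advance, and obtain the rate $n^{-1/3}$ for isotonic regression under a bounded-variation assumption. Rossellini et al. (2025) call $c(f)$ the cutoff calibration error and show that it controls regret against monotone rules. Definition 2 is the threshold-loss form of the calibration decision loss of Hu and Wu (2024). Neither that loss nor ECE can be tested in general (Rossellini et al., 2025; Gopalan et al., 2025).

Our geometric arguments descend from the bounds of Jarník (1926) and Andrews (1963) on convex lattice polygons. Convex chains among independent random points were studied by Ambrus and Bárány (2009).

## 2 General Hypothesis Classes: Guarantee & Lower Bound

### 2.1 The guarantee

The values of an exactly calibrated classifier are distinct fractions whose denominators sum to $n$. There cannot be many of them, and this limits overfitting.

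**Theorem 1.** *Suppose $\mathrm{VC}(\mathcal H)\le d$, where $d\ge1$. With probability at least $1-\delta$, every exactly calibrated $f\in\mathcal F$ satisfies*
$$\mathrm{ECE}(f)\le C\Big(\frac{d^3}{n}\Big)^{1/6}+C\sqrt{\frac{\log(2/\delta)}n},\qquad \mathrm{Reg}(f)\le C\Big(\frac{d^3}{n}\Big)^{1/5}+C\sqrt{\frac{\log(2/\delta)}n}.$$

### 2.2 A matching example

These rates are much slower than the rate $\sqrt{d/n}$ for $c(f)$. A simple class attains both.

**Example 1.** Each data point belongs to one of $b$ groups and has a real score. Let $\mathcal F_b$ contain all classifiers that are nondecreasing in the score within each group. A set in $\mathcal H$ meets each group in an interval, so $\mathrm{VC}(\mathcal H)\le2b$.

**Theorem 2.** *Let $d\ge4$ and let $n$ be large. For each of the following inequalities there is a distribution under which, with probability at least $0.9$, some exactly calibrated $f\in\mathcal F_{\lfloor d/2\rfloor}$ satisfies it:*
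$$\mathrm{ECE}(f)\ge\kappa\min\{1,(d^3/n)^{1/6}\},\qquad \mathrm{Reg}(f)\ge\kappa\min\{1,(d^3/n)^{1/5}\}.$$

Thus exact calibration guarantees $c(f)\le\epsilon$ with order $d/\epsilon^2$ samples. It takes order $d^3/\epsilon^5$ samples to justify the Bayes decision rule, and order $d^3/\epsilon^6$ to justify the individual output values.

### 2.3 Implications for constrained learning

Minimizing a loss under the constraint does not improve the worst case.

**Claim 1.** *For each inequality in Theorem 2, there is a distribution and a subclass of $\mathcal F_{\lfloor d/2\rfloor}$ containing all constants such that, with probability at least $0.9$, every minimizer of the empirical squared loss subject to $c_{emp}=0$ satisfies that inequality.*

Theorem 1 also fails if the constraint is relaxed by any amount.

**Claim 2.** *For large $n$ and any $\tau\in(0,1)$, there is a distribution under which, with probability at least $0.9$, some $f\in\mathcal F_2$ has $c_{emp}(f,D)\le\tau$, $\mathrm{ECE}(f)\ge\kappa$ and $\mathrm{Reg}(f)\ge\kappa$.*

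## 3 The Calibration Problem

### 3.1 The tight rate

Now fix a score $f_0$ and consider classifiers $g\circ f_0$ with $g$ nondecreasing. The minimum of $c_{emp}$ is zero, and isotonic regression attains it. So does every other binning of the score whose observed frequencies increase. The next theorem covers all these minimizers, with no restriction on the number of bins or on how they are selected.

**Theorem 3.** *For every $\mathcal P$ and $f_0$, with probability at least $1-1/n$, every nondecreasing $g$ with $c_{emp}(g\circ f_0,D)=0$ satisfies*
$$\mathrm{ECE}(g\circ f_0)\le C\,n^{-2/9}(\log n)^{9/4}.$$

**Theorem 4.** *For large $n$ there are $\mathcal P$ and $f_0$ such that, with probability at least $0.9$, some nondecreasing $g$ with $c_{emp}(g\circ f_0,D)=0$ satisfies*
$$\mathrm{ECE}(g\circ f_0)\ge\kappa\,n^{-2/9}(\log n)^{-5/18}.$$

Theorem 4 concerns the worst minimizer of $c_{emp}$. A particular minimizer, such as isotonic regression, may do better. Any proof of a better exponent must use more than monotonicity and exact calibration.

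Our examples use continuous scores, whereas GPP take $\mathcal X$ discrete and $g$ continuous. This difference is immaterial. On a fine enough grid the relevant sample points remain distinct with high probability, and rounding the cuts changes the bin masses arbitrarily little. A nondecreasing function on a finite grid has a continuous nondecreasing extension.

### 3.2 Where the exponent comes from

This subsection gives intuition only. Sort the sample by score and let $S_i$ count the ones among the first $i$ points. A *convex chain* is a polygonal line with vertices on the graph $\{(i,S_i)\}$ and strictly increasing slopes. Exactly calibrated links correspond to convex chains, and a chain with $k$ edges can have ECE about $\sqrt{k/n}$.

A random set of density $1/A$ in an $n\times n$ lattice contains about $(n^2/A)^{1/3}$ points in convex position. With two groups, as in Example 1, the numbers of zeros and ones in a bin can be chosen separately. Then $A=1$ and $k\approx n^{2/3}$.

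With one score, only points on the walk $S$ are available. Over $\ell$ steps a convex curve typically bends by at most about $\ell^2/n$, while the walk fluctuates by $\sqrt\ell$. So the curve can follow the walk only at scales $\ell\ge n^{2/3}$, and the walk spreads over a strip of width at least $n^{1/3}$ around it. If it fills this strip evenly, then $A=n^{1/3}$, $k\approx n^{5/9}$ and $\sqrt{k/n}\approx n^{-2/9}$.

## 4 Conclusion

We determined what the constraint $c_{emp}=0$ provides in the agnostic setting. It controls ECE and decision regret, which a small value of $c_{emp}$ does not. The price is a sample size cubic in the VC-dimension, and this price is unavoidable. For monotone recalibration, the exponent of the worst-case ECE is exactly $2/9$. We have not determined the correct power of the logarithm in that case.

## Appendix

### Standard Tools

Let $\mathcal P_n$ be the empirical measure. For a class of sets $B$ with VC-dimension at most $\Delta$, each of the following holds for all $B$ with probability at least $1-\delta$ (Boucheron et al., 2005, Sections 3 and 5). The second requires $\Delta\le n$.
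$$|\mathcal P(B)-\mathcal P_n(B)|\le C\sqrt{\frac{\Delta+\log(2/\delta)}n},\tag{1}$$
$$|\mathcal P(B)-\mathcal P_n(B)|\le C\big(\sqrt{\mathcal P_n(B)\,\eta}+\eta\big),\qquad \eta=\frac{\Delta\log(en/\Delta)+\log(2/\delta)}n.\tag{2}$$

Our examples are built from intervals of scores, each carrying a fixed label. An interval of *length* $\mu$ has probability $\mu/n$, spread uniformly. The total length $\Lambda$ is at most $n/2$. The remaining mass sits on a dummy point with label $0$ and the lowest score, where we set $f=0$.

We may treat the sample on the intervals as a unit-rate Poisson process. Indeed, on configurations with $j$ points, the likelihood ratio of the true law to the Poisson law is
$$\frac{\Pr(\mathrm{Poi}(n-\Lambda)=n-j)}{\Pr(\mathrm{Poi}(n)=n)}\le C$$
by Stirling's formula. So it suffices to prove failure probability $o(1)$ in the Poisson model. When we use gaps between consecutive points, we regard the process as continued indefinitely, so that the gaps are i.i.d. standard exponentials.

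### Proof of Theorem 1

The first lemma avoids the logarithm that appears for general $k$-fold unions.

**Lemma 1.** *The class $\mathcal H_k=\{\mathbf 1_{f\in U}:f\in\mathcal F,\ |U|\le k\}$ has VC-dimension at most $Cdk$.*

*Proof.* Fix $N$ points, and let $w=C_1d$ for a large constant $C_1$. We may assume $N>w$. Given $f$ and $U$, split the points into those below, at and above the median of $f$. Recursively split the lower and upper parts whenever they have more than $w$ points. The *record* of $(f,U)$ lists these splits, with three bits per split saying which parts meet $\{f\in U\}$.

The lower and upper parts are traces of $\mathcal H$. By Sauer's lemma, a part of size $z$ therefore has at most $8(ez/d)^{2d}$ possible entries in the record. Sizes at least halve at each step, so the split parts with size in $(2^jw,2^{j+1}w]$ are disjoint. Hence there are at most $N/(2^jw)$ of them.

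If we choose each entry uniformly among its possibilities, any given record appears with probability at least $2^{-R}$, where
$$R=\sum_{j\ge0}\frac N{2^jw}\big(3+2d\log_2(e2^{j+1}C_1)\big)\le\frac N2$$
for $C_1$ large. So there are at most $2^{N/2}$ records.

A record determines $\mathbf 1_{f\in U}$ except on those final lower and upper parts that meet $\{f\in U\}$. These have at most $w$ points each. There are at most $k$ of them, since they carry disjoint sets of values. Thus $\mathcal H_k$ has at most $2^{N/2+kw}$ traces, and shattering forces $N\le2kw$. ∎

The second lemma is the classical area argument for lattice polygons.

**Lemma 2.** *Let $U$ be a set of distinct fractions $v=s_v/t_v$ with $\sum t_v\le n$ and $\sum t_v|v-p|\le na$. Then $|U|\le C(1+n^{2/3}a^{1/3})$.*

*Proof.* Let $k=|U|$. By Markov's inequality, at least $k/2$ of the vectors $(t_v,s_v)$ lie in the parallelogram $0\le t\le4n/k$, $|s-pt|\le4na/k$. Order them by slope. Consecutive vectors form lattice triangles with the origin. These triangles have disjoint interiors and area at least $1/2$. Hence $(k/2-1)/2\le32n^2a/k^2$. ∎

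Put $\rho=d^3/n$. We may assume that $\rho$ and $\log(2/\delta)/n$ are below a small constant, since otherwise the theorem is trivial. Apply (1) for each $k\ge1$, with failure probabilities proportional to $\delta2^{-k}$. With probability $1-\delta/2$, the population and empirical means of $\mathbf 1_{f\in U}$ and of $Y\mathbf 1_{f\in U}$ differ by at most
$$\epsilon_k=C\sqrt{(dk+\log(2/\delta))/n}$$
whenever $|U|\le k$. As in GPP, the identity $f\mathbf 1_{f\in U}=\int_0^1\mathbf 1_{f\in U\cap(t,1]}\,dt$ extends this bound to $f\mathbf 1_{f\in U}$.

Let $f$ be exactly calibrated, and let $V$ be its set of values on the sample. Lemma 2 with $a=1$ gives $|V|\le Cn^{2/3}$. The set $\{f\notin V\}$ contains no sample point. By (2), with probability $1-\delta/2$, all such $f$ satisfy
$$\mathcal P(f\notin V)\le C\rho^{1/3}\log(1/\rho)+C\frac{\log(2/\delta)}n\le C\rho^{1/5}+C\sqrt{\frac{\log(2/\delta)}n}.\tag{3}$$

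Split $V$ in two according to the sign of $\mathbb E[(Y-f)\mathbf 1_{f=v}]$. For each part $U$, the empirical mean of $(Y-f)\mathbf 1_{f\in U}$ is zero. Therefore $\mathrm{ECE}(f)\le\mathcal P(f\notin V)+4\epsilon_{|V|}$, which gives the first bound.

For the second bound, the advantage of a rule $g$ at cost $p$ equals
$$\mathbb E[(Y-p)\mathbf 1_{f<p,\,g(f)=1}]+\mathbb E[(p-Y)\mathbf 1_{f\ge p,\,g(f)=0}].$$
Values outside $V$ are covered by (3). Let $U$ be the values of $V$ that occur in the first term, and put $a=\frac1n\sum_{v\in U}t_v(p-v)$. The empirical mean of $(Y-p)\mathbf 1_{f\in U}$ is $-a$. By Lemma 2, its population mean is at most
$$2\epsilon_{|U|}-a\le C\sqrt{\frac{d+\log(2/\delta)}n}+C(\rho a)^{1/6}-a.$$
Since $\sup_{a\ge0}[C(\rho a)^{1/6}-a]=O(\rho^{1/5})$ and $\sqrt{d/n}\le\rho^{1/5}$, this is within the claimed bound. The second term is symmetric. ∎

### Proof of Theorem 2

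Let $m_0=\lfloor(n/82)^{1/3}\rfloor$, and use only $b=\min(\lfloor d/2\rfloor,m_0)$ groups. We will choose integers $m\ge m_0$ and $1\le u\le m$ with $\kappa n\le um^2\le n/82$.

**The levels.** Consider coprime pairs $(z,s)$ with $4m<z\le8m$ and $1\le s-z\le u$. With $\varphi$ denoting Euler's function, their number is at least
$$\sum_{a\le u}\varphi(a)\lfloor4m/a\rfloor\ge3m\sum_{a\le u}\frac{\varphi(a)}a\ge3mu\Big(1-\sum_{q\text{ prime}}q^{-2}\Big)\ge um.$$
Choose $k=2\lfloor um/2\rfloor$ of them, ordered so that the values $v_j=s_j/(s_j+z_j)$ strictly increase. Each $v_j$ exceeds $1/2$.

**The distribution.** Groups 1 and 2 are intervals of length $20mk$, with labels $1$ and $0$ respectively. Every other group has label $0$ and consists of $k/2$ consecutive segments of length $w=m/b\ge1$. The total length is at most $41um^2\le n/2$.

**The classifier.** In each group numbered 3 or higher, assign the $i$th segment to level $2i$ if it holds fewer than $w$ points, and to level $2i-1$ otherwise. Except with probability $ke^{-m}=o(1)$, no level receives more than $3m$ points in this way.

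Next, move down from the top of group 2. For $j=k,\dots,1$, give level $j$ just enough of this group to bring its number of zeros to $z_j$. Then move up from the bottom of group 1. For $j=1,\dots,k$, give level $j$ just enough to contain $s_j$ ones. Both groups have enough points with probability $1-o(1)$.

Set $f=v_j$ on level $j$, $f=0$ on the rest of group 2, and $f=1$ on the rest of group 1. Then $f\in\mathcal F_b$, and $f$ is exactly calibrated.

**The error.** Let $\mu_0$ and $\mu_1$ be the lengths of the label-0 and label-1 parts of an even level $j$. The excess $\mu_0-z_j$ has two sources.

1. Each of the $b-2$ candidate segments contributes $(w-\mathrm{Poi}(w))_+$. This is at least $\sqrt w/2$ with probability at least $\kappa$, uniformly in $w\ge1$. So the total is at least $\kappa(b-2)\sqrt w$ with probability at least $\kappa$.
2. Given the segments, group 2 contributes a centered Gamma variable of shape at least $m$. This exceeds $\sqrt m$ with probability at least $\kappa$.

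Independently, $\mu_1$ is $\mathrm{Gamma}(s_j)$. Hence, for an absolute constant $\kappa_0\le1$, the event
$$\mu_0\ge z_j+\kappa_0\sqrt{bm},\qquad\mu_1\le s_j\tag{4}$$
has probability at least $\kappa$.

To define these variables on the exceptional event as well, let each level take at least $m$ points from group 2. The events (4) are then independent across even levels, since they use disjoint segments and disjoint gaps. With probability $1-o(1)$, at least $\kappa k$ of them occur.

For the ECE, take $u=m=m_0$. A level satisfying (4) contributes
$$\frac{v_j\mu_0-(1-v_j)\mu_1}{n}\ge\frac{\kappa_0\sqrt{bm}}{2n}.$$
Thus $\mathrm{ECE}(f)\ge\kappa\sqrt{b/m}\ge\kappa(b^3/n)^{1/6}$.

For the regret, take $u=\lfloor\kappa_0\sqrt{bm}/2\rfloor$, with $m$ maximal subject to $82um^2\le n$. Then $m_0\le m\le C(n/\sqrt b)^{2/5}$, $1\le u\le m$ and $um^2\ge\kappa n$. At $p=1/2$, the Bayes rule predicts $1$ on every level. Predicting $0$ on a level satisfying (4) saves $(\mu_0-\mu_1)/(2n)\ge\kappa_0\sqrt{bm}/(4n)$. Thus $\mathrm{Reg}(f)\ge\kappa\sqrt{b/m}\ge\kappa(b^3/n)^{1/5}$. ∎

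### Proof of Claim 1

Fix the distribution from Theorem 2. Keep the constants and the classifiers that satisfy the inequality. This subclass does not depend on $D$. The classifier constructed above is exactly calibrated and nonconstant on the sample, so its empirical squared loss is smaller than that of every constant. Hence no constrained minimizer is constant. ∎

### Proof of Claim 2

Use only groups 1 and 2, each of length $n/4$. Build $k=\lfloor n/8\rfloor$ levels as above with $z_j=s_j=1$, and give level $j$ the value $1/2+\tau j/(2k)$. Then $c_{emp}\le\tau$. Both ECE and Reg are at least $\frac1{2n}\sum_j(\mu_{0,j}-\mu_{1,j})_+$, where the lengths are independent standard exponentials. The law of large numbers finishes the proof. ∎

### Proof of Theorem 3

We may assume that $n$ is large. Break ties among scores at random and apply the probability integral transform. We may then assume that $X$ is uniform on $[0,1]$ and that $f$ is nondecreasing in $X$. Define $S_i$ and convex chains as in Section 3.2, and let $\mathcal A_i$ be the $\sigma$-field generated by the first $i$ sorted data points.

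Fix $\gamma\in(0,1/2]$, and call a convex chain a *$\gamma$-chain* if its slopes lie in $[\gamma,1-\gamma]$. The main task is to show that, with probability at least $1-2n^{-3}$,
$$\text{every $\gamma$-chain has at most } C\gamma^{-1}n^{5/9}\log^{5/2}n\text{ edges.}\tag{5}$$

Write $X_{(0)}=0$ and $X_{(n+1)}=1$. Given $\mathcal A_i$ and $X_{(i+t+1)}$, the points of ranks $i+1,\dots,i+t$ form a sorted i.i.d. sample from $\mathcal P$ conditioned on the interval $(X_{(i)},X_{(i+t+1)})$. In particular, given $\mathcal A_i$, the increment $S_{i+t}-S_i$ is a mixture of binomials with $t$ trials.

**Lemma 3.** *Let $\beta$ be the mass function of $\mathrm{Bin}(t,\theta)$, and let $\mu=\min(s,t-s)\ge1$. For every $\theta$:*

*(a) $\beta(s)\le C/\sqrt\mu$ and $|\beta(s+1)-\beta(s)|\le C/\mu$;*

*(b) $\beta(s)\le\beta(s+u)+\beta(s-u)$ for integers $1\le u\le\sqrt\mu/2$.*

*Proof.* (a) Let $\sigma^2=t\theta(1-\theta)$. The characteristic function at $\omega$ has modulus at most $\exp(-2\sigma^2\sin^2(\omega/2))$. Fourier inversion gives the bounds $C/\sigma$ and $C/\sigma^2$, which suffice if $\sigma^2\ge\mu/4$. Otherwise $t\min(\theta,1-\theta)<\mu/2$, and Chernoff's bound gives $\beta(s),\beta(s+1)\le Ce^{-\kappa\mu}$.

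(b) For $x\ge\mu$ we have $x!^2/((x+u)!(x-u)!)\ge(1-u/x)^u\ge3/4$. Apply this with $x=s$ and $x=t-s$ to get $\beta(s+u)\beta(s-u)\ge\frac9{16}\beta(s)^2$. Now use the AM–GM inequality. ∎

We also need a standard inequality of John–Nirenberg type.

**Lemma 4.** *Let $(\xi_j)$ be a finite adapted sequence with $|\xi_j|\le a$ and $\mathbb E[\,|\sum_{j>i}\xi_j|\mid\mathcal A_i]\le a$ for all $i\ge0$. Then $\Pr(|\sum_j\xi_j|>5ax)\le2^{-x}$ for integers $x\ge1$.*

*Proof.* Between two stopping times, the conditional expected absolute increment is at most $2a$. So from any stopping time, the partial sums move by $4a$ or more with conditional probability at most $1/2$. When such a move is first completed, its size is at most $5a$. Exceeding $5ax$ therefore requires $x$ successive moves. ∎

The next lemma says that no chain follows the walk too closely.

**Lemma 5.** *With probability at least $1-n^{-3}$, for every $\gamma$-chain $\Gamma$ and every $1\le y\le n^{1/3}/4$,*
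$$\#\{i:|S_i-\Gamma(i)|\le y\}\le C\gamma^{-1}y\,n^{2/3}\log^{3/2}n.$$

*Proof.* Let $H$ be the power of two in $[n^{1/3},2n^{1/3})$. For each power of two $h\in[2,H]$, we approximate $\Gamma$ as follows. Divide the time range $[0,n]$ and the slope range $[0,1]$ into $K=\lceil\sqrt{2n/h}\rceil$ equal parts each. Replace every maximal run of edges lying in one time part, with slopes in one slope part, by its chord. The resulting $\gamma$-chain $\Gamma_h$ has $O(\sqrt{n/h})$ edges, and $0\le\Gamma_h-\Gamma\le n/K^2\le h/2$. Put
$$\phi_{h,i}(s)=h^{-1}\mathbf 1\{-h\le s-\lfloor\Gamma_h(i)\rfloor<h\},\qquad W_h=\sum_i\phi_{h,i}(S_i).$$
For $h\in[2y,4y)$, the count in the lemma is at most $hW_h$. We bound $W_H$ and the differences $W_h-W_{2h}$.

Consider a piece of $\ell$ consecutive times on which $\Gamma_h$ and $\Gamma_{2h}$ are both linear. Their edges have lattice endpoints in $[0,n]^2$, so there are only polynomially many possibilities for $h$, the two edges and the piece. Fix one possibility in advance, and let $\alpha$ be the slope of $\Gamma_h$ there.

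On the piece, set $\psi_i=\phi_{h,i}-\phi_{2h,i}$ and $\xi_i=\psi_i(S_i)$. Set $\xi_i=0$ elsewhere. The function $\psi_i$ is supported within $4h$ of $\Gamma_h(i)$, and
$$|\psi_i|\le1/h,\qquad\sum_s|\psi_i(s)|\le4,\qquad\sum_s\psi_i(s)=0.$$

If $\xi_i\ne0$, then $\xi_{i+t}\ne0$ requires an increment $s$ with $|s-\alpha t|\le8h$. For $t\ge16h/\gamma$, all such $s$ have $\min(s,t-s)\ge\gamma t/2$. On $\{\xi_i\neq0\}$, Lemma 3(a) therefore gives
$$\mathbb E[\,|\xi_{i+t}|\mid\mathcal A_i]\le\frac C{\sqrt{\gamma t}},\qquad\big|\mathbb E[\xi_{i+t}\mid\mathcal A_i]\big|\le\frac{Ch}{\gamma t},$$
where the second bound uses $\sum_s\psi_{i+t}(s)=0$. The smaller values of $t$ contribute at most $C/\gamma$ in total. Hence, on $\{\xi_i\ne0\}$,
$$\mathbb E\Big[\sum_{j\ge i}|\xi_j|\,\Big|\,\mathcal A_i\Big]\le a_1:=\frac{C\sqrt\ell}\gamma,\qquad\Big|\mathbb E\Big[\sum_{j>i}\xi_j\,\Big|\,\mathcal A_i\Big]\Big|\le a_2:=\frac{Ch\log n}\gamma.$$
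By stopping at the next nonzero term, we see that the first bound also holds on $\{\xi_i=0\}$. Expanding the square gives, for every $i$,
$$\mathbb E\Big[\Big(\sum_{j>i}\xi_j\Big)^2\Big|\,\mathcal A_i\Big]=\mathbb E\Big[\sum_{j>i}\xi_j\Big(\xi_j+2\,\mathbb E\Big[\sum_{j'>j}\xi_{j'}\Big|\mathcal A_j\Big]\Big)\Big|\,\mathcal A_i\Big]\le a_1(1+2a_2).$$

Lemma 4 with $x=\lceil C\log n\rceil$ and a union bound now give
$$\Big|\sum_j\xi_j\Big|\le C\gamma^{-1}h^{1/2}\ell^{1/4}\log^{3/2}n$$
for all possibilities at once. A chain has $O(\sqrt{n/h})$ pieces, of total length $O(n)$. By concavity,
$$|W_h-W_{2h}|\le C\gamma^{-1}n^{5/8}h^{1/8}\log^{3/2}n.$$
The sum of these bounds over $h<H$ is at most $C\gamma^{-1}n^{2/3}\log^{3/2}n$.

Finally, the bound $a_1$ also holds for $\xi_i=\phi_{H,i}(S_i)$. By Lemma 4 and a union bound, each edge of $\Gamma_H$ of length $\ell$ contributes at most $C\gamma^{-1}\sqrt\ell\log n$ to $W_H$. There are $O(n^{1/3})$ edges, so $W_H\le C\gamma^{-1}n^{2/3}\log n$. ∎

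From now on let $\lambda=\lceil n^{1/9}\rceil$ and $T=\lceil n^{4/9}\rceil$.

**Lemma 6.** *There are at most $C\lambda T\log n$ cut points dividing $[0,1]$ into open cells of length at most $1/T$, with the following property. If distinct integer vectors $(t,s)$ and $(t',s')$ with $1\le t,t'\le T$ have slopes in the same cell, then $|t-t'|>\lambda$.*

*Proof.* Cut at the multiples of $1/T$. For $1\le q\le\lambda$ and $0\le a\le q$, also cut at $a/q$ and at those points
$$\frac aq\pm\frac{(1+q/T)^j}{qT},\qquad j=0,1,2,\dots,$$
that lie in $[0,1]$. Each pair $(a,q)$ contributes $O((T/q)\log n)$ points, which gives the count.

Suppose the two slopes share a cell and $q=t'-t\in[0,\lambda]$. The slopes differ by less than $1/T$, so $q\ne0$. The integer $a=s'-s$ differs from $qs/t$ by less than $1$, so $0\le a\le q$. With $\nu=qs-at$, the slopes are $a/q+\nu/(qt)$ and $a/q+\nu/(qt')$.

If $\nu=0$, they equal a cut point. Otherwise they lie on the same side of $a/q$, at distances at least $1/(qT)$ whose ratio is $t'/t\ge1+q/T$. Then the closed interval between them contains a cut point. Both cases are contradictions. ∎

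Fix a cell $J$ and a reference slope $\alpha\in J$. Call an integer vector $(t,s)$ *admissible* if $t\le T$, $s/t\in J$ and $\min(s,t-s)\ge4\lambda^2$. Define
$$O_y(i,t)=\#\{1\le j\le t:|S_{i+j}-S_i-\alpha j|\le y\}.$$
Call the step from $i$ to $i+t$ *light* for $J$ if $(t,S_{i+t}-S_i)$ is admissible and $O_{3\lambda}(i,t)\le\lambda^2/2$.

**Lemma 7.** *Given $\mathcal A_i$, the expected number of light steps for $J$ starting at $i$ is at most $1/2$.*

*Proof.* Fix an admissible $(t,s)$ with $i+t\le n$, and condition also on $X_{(i+t+1)}$. Given that the increment is $s$, the $t$ points consist of $s$ i.i.d. ones and $t-s$ i.i.d. zeros. For $1\le u\le\lambda$, we can couple this configuration with the one for increment $s\pm u$ by replacing $u$ points.

Each replacement changes every $S_{i+j}$, $j\le t$, by at most $1$. So the new value of $O_{2\lambda}(i,t)$ is at most the old value of $O_{3\lambda}(i,t)$. Define
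$$E_{t,s}=\{|S_{i+t}-S_i-s|\le\lambda,\ \ O_{2\lambda}(i,t)\le\lambda^2/2\}.$$
Applying Lemma 3(b), summing over $u=1,\dots,\lambda$, and averaging over $X_{(i+t+1)}$, we get
$$\lambda\,\Pr\big(S_{i+t}-S_i=s,\ O_{3\lambda}(i,t)\le\lambda^2/2\mid\mathcal A_i\big)\le\Pr(E_{t,s}\mid\mathcal A_i).\tag{6}$$

Since $|s-\alpha t|\le1$, on $E_{t,s}$ all $\lambda$ times in $(t-\lambda,t]$ are counted by $O_{2\lambda}$. By Lemma 6, these windows are disjoint for distinct admissible vectors. Among the events $E_{t,s}$ that occur, consider the one with the largest $t$. Its bound on $O_{2\lambda}$ shows that at most $\lambda/2$ of them occur. Summing (6) over admissible vectors proves the lemma. ∎

**Proof of (5).** Whether a step is light is known at its right endpoint. By Lemma 7 and induction, the expected number of sequences of $L$ consecutive light steps for a given cell is at most $(n+1)2^{-L}$. Take $L=\lceil C\log n\rceil$. With probability at least $1-n^{-3}$, no cell has such a sequence.

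Assume this event and that of Lemma 5, and take a $\gamma$-chain $\Gamma$. An edge $(t,s)$ that is not light for any cell is of one of four types.

1. Its slope is a cut point. Slopes are distinct, so there are at most $C\lambda T\log n$ such edges.
2. It has $t>T$. There are at most $n/T$ such edges.
3. It has $\min(s,t-s)<4\lambda^2$. Then $t\le4\lambda^2/\gamma$, which leaves at most $C\lambda^4/\gamma$ vectors.
4. It is admissible, but $O_{3\lambda}>\lambda^2/2$. Then the walk is within $4\lambda$ of $\Gamma$ at more than $\lambda^2/2$ times along this edge. By Lemma 5, there are at most $C\gamma^{-1}\lambda^{-1}n^{2/3}\log^{3/2}n$ such edges.

Each count is at most $C\gamma^{-1}n^{5/9}\log^{3/2}n$, and so is the number of cells. Since the slopes increase, the light edges form at most that many runs, up to a constant, with each run lying in one cell. Every run has fewer than $L$ edges. This proves (5).

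**From edges to calibration error.** Apply (5) with $\gamma=2^{-j}$ for $1\le j\le\lceil\log_2n\rceil$. Also apply (2), with $\delta=n^{-3}$, to the sets $B\times\{y\}$, where $B$ is an interval and $y$ is a label. The total failure probability is at most $1/n$.

Let $f$ be nondecreasing and exactly calibrated, with set of sample values $V$. Its level sets are intervals, and the vectors $(t_v,s_v)$ are the edges of a convex chain. Write $Y-v=(1-v)Y-v(1-Y)$. Then (2) gives
$$n\,\big|\mathbb E[(Y-v)\mathbf 1_{f=v}]\big|\le C\sqrt{t_v\,v(1-v)\log n}+C\log n\qquad(v\in V).$$
The set $\{f\notin V\}$ consists of at most $|V|+1$ intervals without sample points, each of mass at most $C\log n/n$. By Lemma 2, $|V|\le Cn^{2/3}$. So these intervals and the additive logarithmic terms contribute at most $Cn^{-1/3}\log n$ to the ECE.

Group the values $v\in V\cap(0,1)$ by the dyadic $\gamma$ with $\min(v,1-v)\in[\gamma,2\gamma)$. Suppose a group has $k_\gamma$ values and $n_\gamma$ sample points. By Cauchy–Schwarz and (5), its square-root terms sum to at most
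$$C\sqrt{\gamma k_\gamma n_\gamma\log n}\le C\sqrt{n_\gamma}\;n^{5/18}\log^{7/4}n.$$
Finally, $\sum_\gamma\sqrt{n_\gamma}\le C\sqrt{n\log n}$. Dividing by $n$ gives $\mathrm{ECE}(f)\le Cn^{-2/9}\log^{9/4}n$. ∎

### Proof of Theorem 4

For an even perfect square $m$, put $N=m^3$ and $A=\lceil C_0N\log n\rceil$, where $C_0$ is a large constant. Choose the largest such $m$ with $18N^2A\le n$. Then $n\asymp m^9\log n$. Below, $x\pm y$ denotes a number within $y$ of $x$.

**The distribution.** There are at least $\kappa N$ reduced fractions in $[1,2]$ with denominator in $[\sqrt N,2\sqrt N]$, and any two differ by at least $1/(4N)$. Keeping every 120th, we obtain $\alpha_1<\dots<\alpha_M$ with gaps at least $30/N$ and $\kappa N\le M\le N$.

The score line consists of $M$ consecutive *pieces*, each made of $3N$ consecutive *cells*. A cell of piece $i$ is a label-0 interval of length $A$, followed by a label-1 interval of length $\alpha_iA$. The total length is at most $9N^2A\le n/2$.

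Let $G$ be the event that, in every piece $i$, every run of $w$ consecutive cells holds $wA\pm A/100$ zeros and $w\alpha_iA\pm A/100$ ones. This is a list of at most $n$ conditions. By the Poisson tail bound, each fails with probability at most $2e^{-\kappa A/N}\le n^{-2}$. So $G$ has probability $1-o(1)$.

**The cuts.** In each piece $i=2,\dots,M-1$, we designate some of the ones, and we will cut the score line just after each of them. First designate the $\lceil A/2\rceil$th one, counting from the start of cell $N$. Set the current cell to $N$ and the current ratio to $\beta=\alpha_i$.

Now scan the cells $j=N+1,\dots,2N$. Let $z$ be the number of zeros after the current cell, up to and including cell $j$. Call $j$ a *hit* if the interval $(\beta z,\beta z+1/m]$ contains an integer $s$. Suppose that $j$ is a hit, that it lies at least $m$ cells beyond the current cell, and that $z\ge mA/2$. In that case we make an *update*:

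- designate the $s$th one after the previously designated one;
- make $j$ the current cell;
- replace $\beta$ by $s/z$.

The update cells and the numbers $z,s$ depend only on the zeros. Each update raises $\beta$ by a positive amount, at most $2/(m^2A)$. There are at most $N/m=m^2$ updates in a piece, so throughout the scan
$$\alpha_i\le\beta\le\alpha_i+2/A.\tag{7}$$

**Each designated one lies in its update cell.** Assume $G$, and consider an update at cell $N+w$. The values of $z$ used so far sum to $wA\pm A/100$. By (7) and $3N\le A/100$, the values of $s$ sum to $w\alpha_iA\pm3A/100$. Cells $N,\dots,N+w-1$ hold $w\alpha_iA\pm A/100$ ones. So the designated one has rank $\lceil A/2\rceil\pm A/25$, counting from the start of cell $N+w$. That cell holds at least $0.99A$ ones, so it contains the designated one.

Each update therefore creates an *inner bin* with exactly $z$ zeros and $s$ ones.

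**The frequencies increase.** Within a piece, the ratios $s/z$ of the inner bins strictly increase and satisfy (7). Every other bin joins two adjacent pieces $i$ and $i+1$. Apart from the ones in its boundary cells, it consists of $w$ cells of the first piece and $w'$ cells of the second, where $N\le w,w'\le3N$.

On $G$, such a bin holds $(w+w')A\pm A/50$ zeros and $(w\alpha_i+w'\alpha_{i+1})A\pm3A$ ones. Its ratio of ones to zeros is thus within $5/N$ of an average of $\alpha_i$ and $\alpha_{i+1}$ with weights at least $1/4$. This ratio lies strictly between $\alpha_i+2/A$ and $\alpha_{i+1}$.

Assigning each bin its observed frequency therefore defines a nondecreasing, exactly calibrated classifier $f$. Different bins receive different values.

**There are many inner bins.** Condition on the zero counts before cell $j$. Then $z=z'+\xi$, where $z'$ is fixed and $\xi\sim\mathrm{Poi}(A)$. Let $q$ be the denominator of $\alpha_i$.

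As $\xi$ runs over $q$ consecutive integers, $\alpha_i\xi$ runs over all multiples of $1/q$ modulo $1$. By (7), $\beta z$ runs over a translate of this grid, with errors at most $2q/A\le1/(4m)$. So at least $q/(2m)-1\ge q/(4m)$ of these integers give a hit.

The range $(A,A+\sqrt A]$ contains at least $\sqrt A/(2q)$ disjoint periods, and each integer in it has probability at least $\kappa/\sqrt A$. Hence every cell is a hit with conditional probability at least $\kappa/m$.

Divide the scanned cells of each piece into $m^2/2$ batches of $2m$ cells. Given the past, the second half of a batch contains a hit with probability at least $\kappa$. On $G$, such a batch contains an update, either at that hit or earlier. By Chernoff's bound, with probability $1-o(1)$ there are at least $\kappa Nm^2$ updates in total.

**The inner bins are miscalibrated.** Condition on all the zeros. For each update, let $\mu_0$ be $A$ times the number of cells advanced. Let $\mu_1$ be the sum of the $s$ gaps between the two designated ones, measured along the label-1 intervals. Then $\mu_0$ is fixed, and the variables $\mu_1$ are independent $\mathrm{Gamma}(s)$ variables with $s\ge mA/2$.

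The $\mathrm{Gamma}(s)$ density is at most $1/\sqrt s$. So each update independently satisfies
$$\Big|\mu_1-\frac sz\mu_0\Big|\ge\frac{\sqrt s}4$$
with probability at least $1/2$. With probability $1-o(1)$, at least $\kappa Nm^2$ updates do so.

On $G$, the numbers $\mu_0$ and $\mu_1$ are the label-0 and label-1 lengths of the inner bin. Its value $v=s/(s+z)$ is at most $3/4$, and it contributes $(1-v)|\mu_1-(s/z)\mu_0|/n$ to the ECE. Therefore, with probability $1-o(1)$,
$$\mathrm{ECE}(f)\ge\frac{\kappa Nm^2\sqrt{mA}}n\ge\frac\kappa{m^2\sqrt{\log n}}\ge\kappa\,n^{-2/9}(\log n)^{-5/18}.\qquad∎$$
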